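\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bF}{\bm{F}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{Zero-error Function Computation on the Diamond Network: Improved Outer Bounds and the Rate Region of the Binary Arithmetic Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variable-length codes that compute, with zero error, a function of three independent messages over the diamond network. Tripathy and Ramamoorthy gave an outer bound to the rate region for an arbitrary demand function, and Guang, Yang and Zhang strengthened its sum-rate inequality. We prove a single-letter outer bound for this network that implies both. It holds for every demand function and all independent messages of full support on a finite alphabet.

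For the arithmetic sum of three fair bits the new bound is tight and determines the whole four-dimensional rate region. In particular, the least sum rate into the terminal is $5/2$ bits. It was known only to lie between $\log_2 5\approx 2.32$ and $5/2$. For almost all Boolean functions of three uniform $q$-ary messages, we show that the least sum rate is $3\log_2 q-O(\log\log q)$, whereas the two earlier bounds cannot exceed $2\log_2 q+1$.
\end{abstract}

\section{Introduction}
A terminal that wants only a function of distributed data can often be served with less communication than one that wants the data itself. The saving depends on the function. For two encoders with correlated inputs, K\"orner and Marton \cite{KM79} showed that it can be substantial for the modulo-$2$ sum, and Han and Kobayashi \cite{HK87} identified functions for which there is none. The saving also depends on the network. On a tree every message has one route to the terminal, and cut-set arguments give the zero-error rates \cite{AFKZ11,KK12}. When a message has two routes, a code can divide it between them in many ways, and a converse has to cover all of them.

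The basic network with this feature is the \emph{diamond network} of Figure~\ref{fig:net}. Each node $s_j$ observes a message $X_j$, and $s_3$ can reach the terminal $t$ only through $s_1$ and $s_2$. We study the expected number of bits that each edge must carry for $t$ to compute a demand function $f(X_1,X_2,X_3)$ without error. The standard test case is the sum over the integers of three independent fair bits.

\subsection{Related work}
For fixed-length codes, Appuswamy, Franceschetti, Karamchandani and Zeger \cite{AFKZ11} showed that the computation capacity of this test case is $\log_6 4$. General fixed-length bounds were developed in \cite{HTYG,GYYL}.

The average-case problem has been harder. Let $R_1,R_2$ be the rates on the two edges into $t$. In a stopping-time model, Tripathy and Ramamoorthy \cite{TR16} gave a code for the arithmetic sum with $R_1+R_2=2.5$ and a lower bound of $2.25$. In \cite{TR18} they introduced the rate region studied here and proved an outer bound for an arbitrary demand function. It gives $R_1+R_2\geq 2.3112$ for the arithmetic sum. Guang, Yang and Zhang \cite{GYZ25} proved clique-entropy bounds for uniquely decodable codes on arbitrary networks. They observed that the joint law of the messages may be altered, provided that the marginals seen by the encoders are kept. This raises the lower bound to $\log_2 5\approx 2.3219$, the best value that we know of.

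Our proofs use several ideas from elsewhere. The change of joint law is taken from \cite{GYZ25}. Sefidgaran and Tchamkerten \cite{ST21} studied the modulo-$2$ sum with a common observation at the two encoders. They bounded the information revealed about that observation by resampling the messages given the codewords. Section~\ref{sec:kappa} extends their argument to arbitrary functions. The auxiliary variables of Section~\ref{sec:beta} are of the kind used in the converses of Ahlswede and K\"orner \cite{AK75}, Wyner \cite{W75}, Berger and Tung (see \cite[Chap.~12]{EK11}), and Nair and Wang \cite{NW20}.

\subsection{Main contributions}
\begin{itemize}
\item We prove an outer bound for an arbitrary demand function and independent messages of full support (Theorem~\ref{thm:outer}). It implies all the bounds of \cite{TR18} and the sum-rate bound that \cite{GYZ25} gives for this network. It strictly improves the sum-rate bound of \cite{TR18} for every function that fails an explicit condition on its table (Lemma~\ref{lem:compare}).
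\item We determine the rate region of the arithmetic sum when $X_1,X_2$ are fair bits and $X_3$ is a bit of any bias (Theorem~\ref{thm:sum}). For three fair bits the least sum rate is $5/2$. The result extends to any number of relays and to codes with vanishing error probability (Theorem~\ref{thm:relays}).
\item For uniform $q$-ary messages and all but a vanishing fraction of demand functions, we determine the rate region to within $O(\log\log q)$ bits (Theorem~\ref{thm:random}).
\item For the ternary running example of \cite{TR18}, we raise the lower bound on the sum rate from $1.7725$ to $2.088$ ternary symbols. The sum-rate bound of \cite{GYZ25} is at most $2$ in this example.
\end{itemize}
Section~\ref{sec:formulation} defines the codes and the rate region. Section~\ref{sec:bounds} states and proves the outer bound, and Sections~\ref{sec:sum} and~\ref{sec:random} evaluate it for example demand functions. Section~\ref{sec:conclusion} lists what remains open.

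\section{Problem formulation}\label{sec:formulation}
\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node (c) at (0,1.2) {$s_3$};
\node (a) at (-1.4,0) {$s_1$};
\node (b) at (1.4,0) {$s_2$};
\node (t) at (0,-1.2) {$t$};
\draw[->] (c)--(a); \draw[->] (c)--(b);
\draw[->] (a)--(t); \draw[->] (b)--(t);
\end{tikzpicture}
\caption{The diamond network. Node $s_j$ observes $X_j$, and $t$ computes $f(X_1,X_2,X_3)$.}
\label{fig:net}
\end{figure}
Let $\cA$ and $\cB$ be finite sets and let $f:\cA^3\to\cB$ be the demand function. The messages $X_1,X_2,X_3$ are independent, and each takes every value in $\cA$ with positive probability. (In \cite{TR18} they are uniform.) Their joint law is $P_0$, and $F=f(X_1,X_2,X_3)$.

Symbols such as $\bX_j$ and $\bF$ denote blocks of $k$ i.i.d.\ copies, and $f$ acts on blocks componentwise. The $i$th component of $\bX_j$ is $X_j^{(i)}$, and $X_j^{<i}$ lists the components before it. Throughout, $\{u,v\}=\{1,2\}$ and logarithms are to base $2$.

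\subsection{Variable-length network codes for the diamond network}
\begin{definition}
Let $\cZ$ be a finite alphabet with $|\cZ|\geq2$. A \emph{source-network code} of block length $k$ consists of four encoders, which produce finite strings over $\cZ$,
\[
\bZ_{3u}=\phi_{3u}(\bX_3)\ \text{ on the edge }(s_3,s_u),\qquad
\bZ_u=\phi_u(\bX_u,\bZ_{3u})\ \text{ on the edge }(s_u,t),\qquad u=1,2,
\]
and a decoder $\psi$ such that $\psi(\bZ_1,\bZ_2)=\bF$ with probability one.
\end{definition}
Since $P_0$ has full support, the decoder is correct on every message tuple. We write $\bZ=(\bZ_1,\bZ_2)$, and $\ell(\cdot)$ for the length of a string.
\begin{definition}\label{def:rate}
A tuple $(R_{31},R_{32},R_1,R_2)$ is \emph{admissible} if, for every $\epsilon>0$, there are codes of arbitrarily large block length $k$ with
\[
\log|\cZ|\cdot\E\ell(\bZ_e)\leq k(R_e+\epsilon)\quad\text{for all }e\in\{31,32,1,2\}.
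\]
The set of admissible tuples is the \emph{rate region}, and $R_1+R_2$ is the \emph{sum rate}.
\end{definition}
Our rates are in bits. Dividing them by $\log|\cA|$ gives the rates of \cite{TR18}.

\begin{example}[\cite{AFKZ11,TR16}]\label{eg:code}
Let $f=X_1+X_2+X_3$ over the integers, where $X_1,X_2$ are fair bits and $X_3$ is a bit of entropy $h$. The parity of $X_u+X_3$ is a fair bit independent of $X_3$. The sum $X_u+X_3$ equals $1$ if it is odd and $2X_3$ if it is even. Hence $H(X_u+X_3)=1+h/2$.

Divide the $k$ components into two sets of relative sizes $\lambda_1$ and $\lambda_2=1-\lambda_1$. On the $u$th set, $s_3$ sends $X_3$ to $s_u$, node $s_u$ sends $X_u+X_3$, and $s_v$ sends $X_v$. The terminal adds what it receives. With an optimal prefix code on each edge, the rates tend to
\[
R_{3u}=\lambda_u h,\qquad R_u=1+\lambda_u h/2,\qquad u=1,2.
\]
\end{example}

\section{Bounds on the rate region for the diamond network}\label{sec:bounds}
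For a given code put $r_e=H(\bZ_e)/k$. The following standard fact, proved in Appendix~\ref{app:length}, lets us work with these entropies.
\begin{lemma}\label{lem:length}
Let $c_e\geq0$. If $\sum_e c_er_e\geq c$ for every code, then $\sum_e c_eR_e\geq c$ for every admissible tuple.
\end{lemma}

For $a\in\cA$, we call the matrix $f(\cdot,\cdot,a)$ \emph{slice} $a$ of the function table. The messages select a slice, a row and a column:
\[
G=f(\cdot,\cdot,X_3),\qquad K_1=f(X_1,\cdot,X_3),\qquad K_2=f(\cdot,X_2,X_3).
\]
The values of these random variables are arrays of function values, so equal rows at different positions give the same value of $K_1$. Within a slice, the row and the column determine the entry where they meet. Thus $F$ is a function of $(K_1,K_2,X_3)$. The next lemma restates the usual distinguishability conditions \cite{GYYL,TR18}.

\begin{lemma}\label{lem:determine}
In every code, $\bm G$ is a function of $(\bZ_{31},\bZ_{32})$, and $\bK_u$ is a function of $(\bZ_u,\bZ_{3v})$. In particular, $\bK_u$ is a function of $(\bZ_u,\bX_3)$.
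\end{lemma}
\begin{IEEEproof}
For all $\bm x_1,\bm x_2\in\cA^k$,
\[
f(\bm x_1,\bm x_2,\bX_3)=\psi\big(\phi_1(\bm x_1,\bZ_{31}),\phi_2(\bm x_2,\bZ_{32})\big),\qquad
f(\bX_1,\bm x_2,\bX_3)=\psi\big(\bZ_1,\phi_2(\bm x_2,\bZ_{32})\big).
\]
Letting $\bm x_1,\bm x_2$ vary recovers $\bm G$ and $\bK_1$. The case of $\bK_2$ is symmetric.
\end{IEEEproof}

A \emph{coupling} is a law $P$ on $\cA^3$ whose $(X_1,X_3)$ and $(X_2,X_3)$ marginals agree with those of $P_0$. A subscript $P$ marks a quantity computed under $P$. Put
\[
\gamma_u=H(K_u|X_3),\qquad \alpha(P)=H_P(K_1,K_2|F,X_3).
\]
The majorizing distributions of \cite{TR18} are the conditional laws of $\bK_u$ given $\bX_3$ and of $(\bK_1,\bK_2)$ given $(\bF,\bX_3)$. The outer bound of that paper therefore reads
\begin{equation}\label{eq:TR}
R_{31}+R_{32}\geq H(G),\qquad R_u\geq\gamma_u,\qquad R_1+R_2\geq H(F)+\alpha(P_0).
\end{equation}
For the cut formed by the two edges into $t$, the refinement of \cite{GYZ25} takes the form
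\begin{equation}\label{eq:GYZ}
R_1+R_2\geq\max_{P}\ \big[H_P(F)+\alpha(P)\big],
\end{equation}
with the maximum over couplings. We use \eqref{eq:TR} and \eqref{eq:GYZ} only for comparison. Our bound involves the following quantities.

\begin{definition}\label{def:kappa}
A rectangle $S_1\times S_2\subseteq\cA^2$ \emph{transfers from slice $a$ to slice $a'$} if there are maps $\sigma_u:S_u\to\cA$, not necessarily injective, such that
\[
f(x_1,x_2,a)=f(\sigma_1(x_1),\sigma_2(x_2),a')\quad\text{for all }(x_1,x_2)\in S_1\times S_2.
\]
Let $\cE(a,a')$ be the family of these rectangles, including the empty one. For a coupling $P$, let
\begin{equation}\label{eq:kappa}
\kappa(P)=\min\ \big[I(X_3;X_3')+I(X_1,X_2;X_3',\sS\,|\,X_3)\big].
\end{equation}
The minimum is over all joint laws of $(X_1,X_2,X_3,X_3',\sS)$ such that
\begin{enumerate}
\item $(X_1,X_2,X_3)$ has law $P$;
\item $(X_3',F)$ has the same law as $(X_3,F)$;
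\item $(X_1,X_2)\in\sS$ and $\sS\in\cE(X_3,X_3')$ with probability one.
\end{enumerate}
We call such laws \emph{feasible}.
\end{definition}
The feasible set is compact and contains the choice $X_3'=X_3$, $\sS=\cA^2$, so the minimum exists.

\begin{definition}\label{def:beta}
For $\tau\geq0$, let
\[
\Gamma_u(\tau)=\inf_Q\ \big[H(K_u|Q)+\tau I(X_3;Q)\big],\qquad
\beta_u(\tau)=\sup_U\ \big[H(K_u|U)-\tau I(K_u;F|U)\big].
\]
Here the messages have law $P_0$, and $Q$ and $U$ take finitely many values. The pair $(Q,X_3)$ is independent of $X_u$, and the triple $(U,X_u,X_3)$ is independent of $X_v$.
\end{definition}

\begin{theorem}\label{thm:outer}
Let the messages be independent with full support, and let $f$ be any demand function. Every admissible tuple satisfies
\begin{align}
R_{31}+R_{32}&\geq H(G),\label{eq:A}\\
R_u+\tau R_{3v}&\geq\Gamma_u(\tau),\label{eq:B}\\
R_1+R_2&\geq H_P(K_1,K_2|X_3)+\kappa(P),\label{eq:C}\\
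\tau_1(R_1-\gamma_1)+\tau_2(R_2-\gamma_2)&\geq I(X_3;K_1,K_2,F)-\beta_1(\tau_2)-\beta_2(\tau_1)\label{eq:D}
\end{align}
for $u=1,2$, all $\tau\geq0$, all couplings $P$, and all $\tau_1,\tau_2\geq1$. The same inequalities hold for the numbers $r_e=H(\bZ_e)/k$ of every code of every block length.
\end{theorem}

Inequality \eqref{eq:A} is the one in \cite{TR18}, and it follows at once from Lemma~\ref{lem:determine}. Since $\Gamma_u(0)=\gamma_u$, inequality \eqref{eq:B} contains the second bound in \eqref{eq:TR}. Lemma~\ref{lem:compare} will show that \eqref{eq:C} implies \eqref{eq:GYZ}, and hence the third. By Lemma~\ref{lem:length}, it remains to prove \eqref{eq:B}--\eqref{eq:D} for the numbers $r_e$ of a fixed code. The next two subsections do this.

\subsection{Lower bounds from conditioning on one description}\label{sec:beta}
The first proof is the Ahlswede--K\"orner--Wyner converse, with $\bZ_{3v}$ as the coded side information.

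\begin{IEEEproof}[Proof of \eqref{eq:B}]
Let $Q_i=(\bZ_{3v},X_3^{<i})$. The pair $(Q_i,X_3^{(i)})$ is independent of $X_u^{(i)}$, and
\[
H(\bZ_{3v})=I(\bX_3;\bZ_{3v})=\sum_i I(X_3^{(i)};Q_i).
\]
By Lemma~\ref{lem:determine},
\[
H(\bZ_u)\geq H(\bK_u|\bZ_{3v})\geq\sum_i H(K_u^{(i)}|Q_i,X_u^{<i})=\sum_i H(K_u^{(i)}|Q_i).
\]
The last step holds because $X_u^{<i}$ is independent of $(K_u^{(i)},Q_i)$. Hence $r_u+\tau r_{3v}\geq\Gamma_u(\tau)$.
\end{IEEEproof}

Inequality \eqref{eq:D} is the one that settles the arithmetic sum. Its proof charges the excess rates $\rho_u=r_u-\gamma_u$ twice. They bound the information that $\bZ$ reveals about $\bX_3$. They also bound the uncertainty that remains about $\bK_1$ and $\bK_2$, because $\bZ_v$ has to describe the effect on $\bF$ of whatever $\bZ_u$ leaves unknown about $\bK_u$.

\begin{IEEEproof}[Proof of \eqref{eq:D}]
Lemma~\ref{lem:determine} gives $H(\bZ_v|\bX_3)\geq H(\bK_v|\bX_3)=k\gamma_v$. Therefore $I(\bX_3;\bZ_v)\leq k\rho_v$ for $v=1,2$. The descriptions $\bZ_1$ and $\bZ_2$ are independent given $\bX_3$, so
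\begin{equation}\label{eq:cond}
I(\bX_3;\bZ_v|\bZ_u)\leq I(\bX_3,\bZ_u;\bZ_v)=I(\bX_3;\bZ_v)\leq k\rho_v.
\end{equation}
By the chain rule,
\begin{equation}\label{eq:revealed}
I(\bX_3;\bZ)\leq k(\rho_1+\rho_2).
\end{equation}

Given $\bZ_u$, the block $\bK_u$ is a function of $\bX_3$ and the block $\bF$ is a function of $\bZ_v$. Data processing and \eqref{eq:cond} give
\begin{equation}\label{eq:cross}
I(\bK_u;\bF|\bZ_u)\leq I(\bX_3;\bZ_v|\bZ_u)\leq k\rho_v.
\end{equation}
Let $U_i=(\bZ_u,K_u^{<i})$. This is a function of $(\bX_u,\bX_3)$, so $(U_i,X_u^{(i)},X_3^{(i)})$ is independent of $X_v^{(i)}$. Moreover,
\[
H(\bK_u|\bZ_u)=\sum_i H(K_u^{(i)}|U_i),\qquad
I(\bK_u;\bF|\bZ_u)=\sum_i I(K_u^{(i)};\bF|U_i)\geq\sum_i I(K_u^{(i)};F^{(i)}|U_i).
\]
It follows that $H(\bK_u|\bZ_u)-\tau_v I(\bK_u;\bF|\bZ_u)\leq k\beta_u(\tau_v)$. Since $\bZ$ determines $\bF$ and $\tau_v\geq1$, we obtain from \eqref{eq:cross} that
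\begin{align}
H(\bK_u|\bZ)\leq H(\bK_u|\bZ_u,\bF)&=H(\bK_u|\bZ_u)-I(\bK_u;\bF|\bZ_u)\nonumber\\
&\leq k\beta_u(\tau_v)+(\tau_v-1)I(\bK_u;\bF|\bZ_u)\nonumber\\
&\leq k\beta_u(\tau_v)+(\tau_v-1)k\rho_v.\label{eq:hidden}
\end{align}

Using once more that $\bZ$ determines $\bF$,
\[
kH(X_3)=I(\bX_3;\bZ)+H(\bX_3|\bZ)\leq I(\bX_3;\bZ)+H(\bK_1|\bZ)+H(\bK_2|\bZ)+kH(X_3|K_1,K_2,F).
\]
Substitute \eqref{eq:revealed}, and \eqref{eq:hidden} for both values of $u$. After division by $k$, this gives
\[
I(X_3;K_1,K_2,F)\leq\tau_1\rho_1+\tau_2\rho_2+\beta_1(\tau_2)+\beta_2(\tau_1),
\]
which is \eqref{eq:D}.
\end{IEEEproof}

\subsection{Lower bound from transferable rectangles}\label{sec:kappa}
Suppose that the terminal cannot tell two values of $\bX_3$ apart. We show that, in each component, $(X_1,X_2)$ then lies in a rectangle that transfers between the two slices. If all such rectangles between distinct slices are small, the descriptions must reveal most of $\bX_3$.

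\begin{IEEEproof}[Proof of \eqref{eq:C}]
In this proof the message triples are drawn i.i.d.\ from $P$. The code remains correct. The entropies $H(\bZ_1)$ and $H(\bZ_2)$ are unchanged, because $\bZ_u$ depends only on $(\bX_u,\bX_3)$. By Lemma~\ref{lem:determine},
\[
k(r_1+r_2)\geq H(\bZ|\bX_3)+I(\bX_3;\bZ)\geq kH_P(K_1,K_2|X_3)+I(\bX_3;\bZ).
\]
It remains to show that $I(\bX_3;\bZ)\geq k\kappa(P)$.

Write $z_u(\bm x,\bm a)=\phi_u(\bm x,\phi_{3u}(\bm a))$. For $\bm a,\bm a'\in\cA^k$ and a component $i$, define
\[
S_{u,i}(\bm a,\bm a')=\big\{x^{(i)}:\ \bm x,\bm x'\in\cA^k,\ z_u(\bm x,\bm a)=z_u(\bm x',\bm a')\big\}.
\]
We claim that
\begin{equation}\label{eq:transfer}
S_{1,i}(\bm a,\bm a')\times S_{2,i}(\bm a,\bm a')\in\cE(a^{(i)},a'^{(i)}).
\end{equation}
For each $x\in S_{u,i}(\bm a,\bm a')$, fix one witnessing pair $(\bm x,\bm x')$ and put $\sigma_u(x)=x'^{(i)}$. Take a point $(x_1,x_2)$ of the rectangle, with witnesses $(\bm x_1,\bm x_1')$ and $(\bm x_2,\bm x_2')$. The tuples $(\bm x_1,\bm x_2,\bm a)$ and $(\bm x_1',\bm x_2',\bm a')$ produce the same two descriptions, so they have the same function value. In component $i$ this says that $f(x_1,x_2,a^{(i)})=f(\sigma_1(x_1),\sigma_2(x_2),a'^{(i)})$, which proves \eqref{eq:transfer}.

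As in \cite{ST21}, let $(\bX_1',\bX_2',\bX_3')$ be a conditionally independent copy of $(\bX_1,\bX_2,\bX_3)$ given $\bZ$. The copy produces the same $\bZ$, and hence the same $\bF$. Put
\[
\sS_i=S_{1,i}(\bX_3,\bX_3')\times S_{2,i}(\bX_3,\bX_3').
\]
The pairs $(\bX_u,\bX_u')$ witness that $(X_1^{(i)},X_2^{(i)})\in\sS_i$. Also, $(\bX_3',\bF)$ has the same law as $(\bX_3,\bF)$. Together with \eqref{eq:transfer}, this shows that $(X_1^{(i)},X_2^{(i)},X_3^{(i)},X_3'^{(i)},\sS_i)$ has a feasible law for every $i$. Now
\begin{align*}
I(\bX_3;\bZ)=I(\bX_3';\bZ)
&\overset{\text{(a)}}{\geq}I(\bX_3;\bX_3')+I(\bX_1,\bX_2;\bX_3'|\bX_3)\\
&\overset{\text{(b)}}{\geq}\sum_i\Big[I(X_3^{(i)};X_3'^{(i)})+I(X_1^{(i)},X_2^{(i)};X_3'^{(i)},\sS_i\,|\,X_3^{(i)})\Big]\geq k\kappa(P).
\end{align*}
Step (a) is data processing along the Markov chain $\bX_3'-\bZ-(\bX_1,\bX_2,\bX_3)$. Step (b) holds because the message triples are i.i.d.\ and
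\[
H(\bX_3|\bX_3')\leq\sum_i H(X_3^{(i)}|X_3'^{(i)}),\qquad
H(\bX_1,\bX_2|\bX_3,\bX_3')\leq\sum_i H(X_1^{(i)},X_2^{(i)}|X_3^{(i)},X_3'^{(i)},\sS_i).
\]
The second of these inequalities uses that $\sS_i$ is a function of $(\bX_3,\bX_3')$. This completes the proof of Theorem~\ref{thm:outer}.
\end{IEEEproof}

\subsection{Value of $\kappa$}
We first compare \eqref{eq:C} with the earlier bounds. Let $D(a,a')$ be the set of pairs $(x_1,x_2)$ for which the value $f(x_1,x_2,a)$ occurs somewhere in slice $a'$.

\begin{lemma}\label{lem:compare}
For every coupling $P$,
\[
H_P(K_1,K_2|X_3)+\kappa(P)\geq H_P(F)+\alpha(P).
\]
For $P=P_0$, equality holds if and only if $D(a,a')\in\cE(a,a')$ for all $a,a'\in\cA$.
\end{lemma}
\begin{IEEEproof}
Since $F$ is a function of $(K_1,K_2,X_3)$, we have $H_P(F)+\alpha(P)=H_P(K_1,K_2|X_3)+I_P(X_3;F)$. For a feasible law, the chain rule and condition 2) turn the objective in \eqref{eq:kappa} into
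\[
I_P(X_3;F)+I(X_3';X_1,X_2,X_3|F)+I(X_1,X_2;\sS|X_3,X_3').
\]
This proves the inequality. Equality holds exactly when some feasible law makes the last two terms vanish.

Suppose that they vanish and $P=P_0$. Then $X_3'$ is drawn from $F$ alone, according to the conditional law of $X_3$ given $F$. If $D(a,a')$ is nonempty, the event $\{X_3=a,X_3'=a'\}$ therefore has positive probability, and on it $(X_1,X_2)$ has support $D(a,a')$. On this event $\sS$ is independent of $(X_1,X_2)$, so each of its values contains $D(a,a')$. Every member of $\cE(a,a')$ is a subset of $D(a,a')$. Hence $D(a,a')\in\cE(a,a')$. For the converse, draw $X_3'$ in the same way and take $\sS=D(X_3,X_3')$.
\end{IEEEproof}

Thus the sum-rate bound in \eqref{eq:TR} is not tight if even one of the sets $D(a,a')$ fails to be a rectangle. The next lemma gives numerical lower bounds on $\kappa$ without solving the minimization.

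\begin{lemma}\label{lem:dual}
Let $P$ be a coupling. Let $m:\cA^3\to[0,\infty)$ and $\nu:\cA\times\cB\to[0,\infty)$ satisfy $m(X_1,X_2,X_3)\nu(X_3,F)>0$ almost surely under $P$. Put
\[
\mu(a,a')=\max_{S\in\cE(a,a')}\sum_{(x_1,x_2)\in S}m(x_1,x_2,a)\,\nu\big(a',f(x_1,x_2,a)\big),\qquad M(a)=\sum_{a'\in\cA}\mu(a,a').
\]
Then
\[
\kappa(P)\geq H(X_3)+\E_P\log\frac{m(X_1,X_2,X_3)\,\nu(X_3,F)}{P(X_1,X_2|X_3)\,M(X_3)}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a feasible law. Jensen's inequality gives $H(Y)+\E\log g(Y)\leq\log\sum_y g(y)$ for $g\geq0$, where the sum runs over the support of $Y$. We apply this first conditionally on $(X_3,X_3',\sS)$ and then conditionally on $X_3$:
\begin{align*}
H(X_1,X_2|X_3,X_3',\sS)+\E\log m(X_1,X_2,X_3)+\E\log\nu(X_3',F)&\leq\E\log\mu(X_3,X_3'),\\
H(X_3'|X_3)+\E\log\mu(X_3,X_3')&\leq\E\log M(X_3).
\end{align*}
Condition 2) gives $\E\log\nu(X_3',F)=\E\log\nu(X_3,F)$, so all terms are finite. It also gives $H(X_3')=H(X_3)$. The objective in \eqref{eq:kappa} therefore equals
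\[
H(X_3)+H_P(X_1,X_2|X_3)-H(X_3'|X_3)-H(X_1,X_2|X_3,X_3',\sS).
\]
Adding the two inequalities and substituting proves the lemma.
\end{IEEEproof}

\begin{illustration}
The running example of \cite{TR18} has uniform messages on $GF(3)$. With rows indexed by $x_1=0,1,2$ and columns by $x_2=0,1,2$, its slices $0$, $1$ and $2$ are
\[
\begin{pmatrix}0&2&1\\1&0&2\\2&1&0\end{pmatrix},\qquad
\begin{pmatrix}0&0&0\\0&0&0\\1&0&0\end{pmatrix},\qquad
\begin{pmatrix}1&1&0\\1&1&1\\1&1&1\end{pmatrix}.
\]
The sum-rate bound in \eqref{eq:TR} is about $1.7725\log3$. The bound \eqref{eq:GYZ} is at most $2\log3$, because $F$ takes three values and $(K_1,K_2)$ takes at most three values given $(F,X_3)$.

We apply Lemma~\ref{lem:dual} with the following choices.
\begin{itemize}
\item In slice $0$, the three cells with entry $2$ have conditional probability $1/6$ and weight $m=4$. The other six have conditional probability $1/12$ and weight $m=1$.
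\item In each of slices $1$ and $2$, call the cell with the exceptional entry \emph{special}. It has weight $m=0$. The four other cells in its row and column have $m=2$, and the remaining four have $m=1$. Each cell has conditional probability $m/12$.
\item We set $\nu(0,b)=1$ for all $b$, $\nu(1,0)=\nu(2,1)=3$, and $\nu=0$ otherwise.
\end{itemize}
Every row and column has conditional probability $1/3$, so this defines a coupling $P$. Under it,
\[
H_P(K_1,K_2|X_3)=\tfrac13\big(\log3+\tfrac32\big)+\tfrac23\log3=\log3+\tfrac12.
\]

A rectangle that transfers from slice $0$ to another slice contains no entry $2$. Two zeros of slice $0$ span a rectangle containing a $2$, and so do two ones. Hence $\mu(0,1),\mu(0,2)\leq3$. As $\mu(0,0)=18$, we get $M(0)\leq24$.

Next, $\mu(1,1)=36$ and $\mu(1,2)=0$. Slice $0$ is the function $x_1-x_2$. In a rectangle that transfers to it, the two diagonals of each $2\times2$ submatrix therefore have equal sums in $GF(3)$. If such a rectangle contains the special cell, it lies in one row or one column and has weight at most $4$. Otherwise it misses the row or the column of that cell and has weight at most $8$. Thus $M(1)\leq44$, and the same argument gives $M(2)\leq44$.

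Lemma~\ref{lem:dual} now yields $\kappa(P)\geq\log3-\frac16+\frac23\log\frac{36}{44}$. By \eqref{eq:C},
\[
R_1+R_2\geq2\log3+\frac13-\frac23\log\frac{11}{9}>2.088\log3.
\]
\end{illustration}

\subsection{Example demand function: arithmetic sum}\label{sec:sum}
We need one elementary inequality. Its role resembles that of the sumset estimates in the fixed-length analysis of Guang and Zhang \cite{GZ23}.

\begin{lemma}\label{lem:half}
Let $N$ take finitely many integer values, and let $B$ be a fair bit independent of $N$. Then $I(N;N+B)\geq H(N)/2$.
\end{lemma}
\begin{IEEEproof}
The parity $C$ of $N+B$ is a fair bit independent of $N$. Let $N_0$ be the even element of $\{N,N+1\}$ and $N_1$ the odd one. Then $N+B=N_C$ and $N=\min\{N_0,N_1\}$. Hence
\[
I(N;N+B)=I(N;N_C|C)=\tfrac12H(N_0)+\tfrac12H(N_1)\geq\tfrac12H(N_0,N_1)=\tfrac12H(N),
\]
as claimed.
\end{IEEEproof}

\begin{theorem}\label{thm:sum}
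Let $X_1,X_2,X_3$ be independent bits, with $X_1,X_2$ fair and $H(X_3)=h>0$. The rate region for the integer sum $X_1+X_2+X_3$ consists exactly of the nonnegative tuples with
\begin{gather*}
R_1\geq1,\qquad R_2\geq1,\qquad R_{31}+R_{32}\geq h,\\
2R_1+R_{32}\geq2+h,\qquad 2R_2+R_{31}\geq2+h,\qquad R_1+R_2\geq2+h/2.
\end{gather*}
In particular, the least sum rate for three fair bits is $5/2$.
\end{theorem}
\begin{IEEEproof}
We may identify $G$ with $X_3$ and $K_u$ with the integer $X_u+X_3$. Then $\gamma_u=1$, $F=K_u+X_v$ and $X_3=K_1+K_2-F$. The first three inequalities are \eqref{eq:B} with $\tau=0$, and \eqref{eq:A}.

For $Q$ as in Definition~\ref{def:beta}, apply Lemma~\ref{lem:half} conditionally on $Q$, with $N=X_3$ and $B=X_u$:
\[
H(K_u|Q)=1+I(X_3;X_3+X_u|Q)\geq1+\tfrac12H(X_3|Q).
\]
So $\Gamma_u(1/2)\geq1+h/2$, and \eqref{eq:B} gives $2R_u+R_{3v}\geq2+h$.

For $U$ as in Definition~\ref{def:beta}, apply the lemma conditionally on $U$, with $N=K_u$ and $B=X_v$. This gives $2I(K_u;F|U)\geq H(K_u|U)$, so $\beta_u(2)\leq0$. Since $I(X_3;K_1,K_2,F)=h$, inequality \eqref{eq:D} with $\tau_1=\tau_2=2$ gives
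\[
2(R_1-1)+2(R_2-1)\geq h.
\]

Conversely, take a tuple satisfying the stated inequalities, and put $c_u=\min\{R_{3u},2(R_u-1)\}\geq0$. The last four inequalities say that $c_1+c_2\geq h$. Example~\ref{eg:code} with $\lambda_u=c_u/(c_1+c_2)$ has $\lambda_uh\leq c_u$, so the tuple is admissible.
\end{IEEEproof}

\begin{remark}
For three fair bits, the proof shows that $H(\bZ_1)+H(\bZ_2)\geq5k/2$ at every block length. The computing capacity of \cite{GYZ25} is the infimum, over uniquely decodable codes, of the largest edge rate. Such codes have expected length at least the entropy, so this capacity equals $5/4$. It is attained in the limit by Example~\ref{eg:code} with $\lambda_1=\lambda_2=1/2$. In the terms of \cite{TR18}, the computation rate $0.8$ is optimal.
\end{remark}

The converse extends to more relays and does not depend on the error being exactly zero. Consider a node $s_0$ joined to relays $s_1,\dots,s_n$ by edges of rates $R_{0j}$, with each $s_j$ joined to $t$ by an edge of rate $R_j$. Node $s_j$ observes $X_j$ for $0\leq j\leq n$. Codes and admissible tuples are defined as before. The diamond network is the case $n=2$, with $s_0$ in place of $s_3$. The following theorem is proved in Appendix~\ref{app:relays}.

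\begin{theorem}\label{thm:relays}
Let $X_0,\dots,X_n$ be independent bits, with $X_1,\dots,X_n$ fair and $H(X_0)=h>0$. A nonnegative tuple is admissible for the integer sum $X_0+\dots+X_n$ if and only if
\[
R_j\geq1\ \text{ for }1\leq j\leq n,\qquad\text{and}\qquad\sum_{j=1}^n\min\{R_{0j},\,2(R_j-1)\}\geq h.
\]
The region is unchanged if the codes in Definition~\ref{def:rate} may decode an expected fraction $\epsilon$ of the components incorrectly.
\end{theorem}

\subsection{Example demand function: a random function}\label{sec:random}
Let $|\cA|=q$. The sum-rate bounds in \eqref{eq:TR} and \eqref{eq:GYZ} are at most $2\log q+\log|\cB|$, while sending all three messages to $t$ costs $3\log q$. For most functions the second figure is nearly optimal, even when $|\cB|=2$.

\begin{theorem}\label{thm:random}
Let the messages be independent and uniform on $\cA$, with $|\cA|=q$ and $|\cB|\geq2$. Put $\Delta_q=\log(1+3\log(q+1))$. For all but a fraction at most $1/q+q^42^{-q}$ of the functions $f:\cA^3\to\cB$, every admissible tuple satisfies
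\[
R_{31}+R_{32}\geq\log q,\qquad R_u\geq\log q,\qquad R_u+R_{3v}\geq2\log q,\qquad R_1+R_2\geq3\log q-\Delta_q
\]
for $u=1,2$. Conversely, a nonnegative tuple that satisfies these inequalities with $0$ in place of $\Delta_q$ is admissible for every $f$.
\end{theorem}
\begin{IEEEproof}
Choose the entries of $f$ independently and uniformly. The slices have $q^2$ rows and $q^2$ columns in total. The probability that two of the rows, or two of the columns, coincide is at most $2\binom{q^2}{2}2^{-q}\leq q^42^{-q}$. Outside this event, $K_u$ determines $(X_u,X_3)$ and $G$ determines $X_3$. Then $H(G)=\Gamma_u(0)=\log q$ and $\Gamma_u(1)=2\log q$. The first three inequalities follow from \eqref{eq:A} and \eqref{eq:B}.

Let $L=(2q+3)\log(q+1)$ and $a\neq a'$. There are $(q+1)^{2q}$ choices of $(S_1,\sigma_1,S_2,\sigma_2)$ in Definition~\ref{def:kappa}. Given slice $a'$, each choice prescribes $|S_1||S_2|$ entries of slice $a$, so it succeeds with probability at most $2^{-|S_1||S_2|}$. The probability that a rectangle with more than $L$ cells transfers between two distinct slices is thus at most
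\[
q^2(q+1)^{2q}2^{-L}\leq1/q.
\]
Outside both events, apply Lemma~\ref{lem:dual} with $P=P_0$ and $m=\nu=1$. Then
\[
M(a)\leq q^2+(q-1)L\leq q^2\big(1+3\log(q+1)\big),
\]
so $\kappa(P_0)\geq\log q-\Delta_q$. Since $H(K_1,K_2|X_3)=2\log q$, the last inequality follows from \eqref{eq:C}.

For the converse statement, put $c_u=\min\{R_{3u},R_u-\log q\}\geq0$. The inequalities give $c_1+c_2\geq\log q$. Let $s_u$ forward its own message together with a fraction $c_u/(c_1+c_2)$ of the components of $\bX_3$, the two sets of components being complementary. The terminal then recovers all three messages within the given rates.
\end{IEEEproof}

\section{Conclusions and future work}\label{sec:conclusion}
The earlier sum-rate bounds for the diamond network count only the information about $X_3$ that the function value reveals. Theorem~\ref{thm:outer} gives two ways of showing that the descriptions must reveal more. One is exact for the arithmetic sum of three fair bits. The other is exact to within $O(\log\log q)$ bits for almost all functions of uniform $q$-ary messages.

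We do not claim that Theorem~\ref{thm:outer} is tight in general. We have not determined the rate region of the ternary running example, or that of the arithmetic sum with larger alphabets or with biased $X_1$ and $X_2$. We also do not know whether the term $\Delta_q$ in Theorem~\ref{thm:random} can be replaced by a constant. Finally, it would be useful to find versions of \eqref{eq:C} and \eqref{eq:D} for the partitioned cuts of a general network used in \cite{GYYL,GYZ25}.

\appendices
\section{Proof of Lemma~\ref{lem:length}}\label{app:length}
A random nonnegative integer of mean $L$ has entropy at most that of the geometric law with the same mean, which is at most $\log(1+L)+2$. A random string $W$ over $\cZ$ therefore satisfies
\[
H(W)=H(W|\ell(W))+H(\ell(W))\leq\log|\cZ|\cdot\E\ell(W)+\log(1+\E\ell(W))+2.
\]
For the codes in Definition~\ref{def:rate}, this gives
\begin{equation}\label{eq:length}
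r_e\leq R_e+\epsilon+O\big((\log k)/k\big).
\end{equation}
Multiply by $c_e$ and sum over $e$. Then let $k\to\infty$ and $\epsilon\to0$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:relays}}\label{app:relays}
For achievability, proceed as in Example~\ref{eg:code}. Assign to $s_j$ a fraction of the components of $\bX_0$ proportional to $\min\{R_{0j},2(R_j-1)\}$. The resulting code has zero error and meets the given rates.

For the converse we first put Lemma~\ref{lem:half} in block form. Let $\bm N$ be an integer vector and $V$ a random variable, both taking finitely many values. Let $\bm B$ be uniform on $\{0,1\}^k$ and independent of $(\bm N,V)$. Then
\[
I(\bm N;\bm N+\bm B|V)\geq\sum_i I(N^{(i)};N^{(i)}+B^{(i)}|V,N^{<i})\geq\tfrac12H(\bm N|V).
\]
Equivalently, $I(\bm N;\bm N+\bm B|V)\geq H(\bm N|\bm N+\bm B,V)$. The left side equals $H(\bm N+\bm B|V)-k$. Given their sum, $\bm N$ and $\bm B$ determine each other. Hence
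\begin{equation}\label{eq:block}
H(\bm N+\bm B|V)\geq k+H(\bm B|\bm N+\bm B,V).
\end{equation}

Consider a code that decodes an expected fraction at most $\epsilon$ of the components incorrectly. Apply Fano's inequality to each component and use concavity. This gives $H(\bF|\bZ_1,\dots,\bZ_n)\leq k\eta$, where $\eta$ depends only on $n$ and $\epsilon$ and tends to $0$ with $\epsilon$.

Fix $T\subseteq\{1,\dots,n\}$, and let $T^c$ be its complement in $\{1,\dots,n\}$. Write $\bZ_T=(\bZ_j)_{j\in T}$ and $\bX_T=(\bX_j)_{j\in T}$. Let $V=(\bZ_{0j},\bX_j)_{j\in T^c}$. This determines $\bZ_j$ for $j\in T^c$, so $H(\bF|V,\bZ_T)\leq k\eta$. For $j\in T$, the block $\bX_j$ is independent of $(\bF-\bX_j,V,\bZ_{T\setminus\{j\}})$. By \eqref{eq:block},
\begin{equation}\label{eq:relay}
H(\bZ_j)+k\eta\geq H(\bF|V,\bZ_{T\setminus\{j\}})\geq k+H(\bX_j|\bF,V,\bZ_T).
\end{equation}
In particular, $r_j\geq1-\eta$ for every $j$.

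Since $(\bF,\bX_T,V)$ determines $\bX_0$, we have
\begin{align*}
kh-\sum_{j\in T^c}H(\bZ_{0j})+k|T|
&\leq H(\bX_0,\bX_T|V)\\
&\leq H(\bZ_T)+H(\bF|V,\bZ_T)+\sum_{j\in T}H(\bX_j|\bF,V,\bZ_T)\\
&\leq\sum_{j\in T}\big(2H(\bZ_j)-k\big)+(n+1)k\eta,
\end{align*}
where the last step uses \eqref{eq:relay}. Therefore
\[
\sum_{j\in T}2(r_j-1)+\sum_{j\in T^c}r_{0j}\geq h-(n+1)\eta.
\]
Apply \eqref{eq:length}, and let $k\to\infty$ and then $\epsilon\to0$. We obtain $R_j\geq1$ and
\[
\sum_{j\in T}2(R_j-1)+\sum_{j\in T^c}R_{0j}\geq h\quad\text{for every }T.
\]
Taking $T=\{j:2(R_j-1)\leq R_{0j}\}$ completes the proof. \hfill\IEEEQED

\end{document}
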